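\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Jaff}{J_{\mathrm{aff}}}
\newcommand{\Jopt}{J_{\mathrm{opt}}}

\begin{document}

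\title{Separation principle for partially observed linear quadratic Gaussian
control of forward-backward stochastic difference systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: A single controller with perfect recall observes a linear
forward-backward stochastic difference system (FBS$\Delta$S) through a noisy
linear sensor and minimizes a strictly convex quadratic cost. The noise is
additive and Gaussian, and the coefficients are deterministic and do not involve
$Z$. Assuming that the Riccati recursion of the system is solvable and that the
sensor sees part of the state noise at each date, we determine exactly when the
separation principle holds for all costs. The condition is that certain explicit
matrices vanish; they measure the response of the sensor to expected future
controls. If one of them is nonzero, however small, the usual conditional maximum
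principle is in general neither necessary nor sufficient. If moreover the cost may
contain a two-dimensional terminal decision, there are costs for which a well-posed
nonlinear output feedback beats every affine control by an arbitrarily large
factor. The same happens in a monotone example in which all decisions are scalar.
In the other direction, when the matrices are small relative to a given cost, we
prove that the optimum over all nonlinear controls is still affine and satisfies a
maximum principle with an additional term.

\textbf{Keywords}: forward-backward stochastic difference equations; partial
observation; separation principle; maximum principle; Witsenhausen's counterexample

\section{Introduction}

The separation principle is the basic structural result of linear quadratic
Gaussian (LQG) control. For a forward system and one controller who remembers all
past observations, the available information does not depend on the control, and
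the best control is affine in the observations even when nonlinear laws are
allowed. See Wonham \cite{wo68} and Bar-Shalom and Tse \cite{bt74}. This conclusion
can be lost by changing the sensor (see \cite{sc25}) or the information pattern.
Witsenhausen \cite{wi68} gave a problem with two controllers, of whom the second
does not know what the first one knew, in which nonlinear laws are strictly better.
Mitter and Sahai \cite{ms99} showed by quantization that the ratio of the costs in
that problem is unbounded, and Lu and Li \cite{ll26} recently studied the parameters
for which linear laws are optimal in it. Ho and Chu \cite{hc72} proved that affine
laws are optimal for partially nested teams.

This paper asks the same question for forward-backward systems. Ji and Liu
\cite{jl18} proved the maximum principle for partially coupled and for fully coupled
FBS$\Delta$Ss under full information; see \cite{nmm25}, \cite{cz26} for later work.
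Two of their motivations are digital control and the principal-agent problem with
unobservable states \cite{w09}, and in the latter the controller has only partial
information. In continuous time, partial information has been treated by a maximum
principle in which the gradient of the Hamiltonian is conditioned on the
observations; see \cite{hwx09}, \cite{ww09}, \cite{wwx15}. In these works the
information is exogenous, or the backward component enters neither the forward
equation nor the sensor. Svensson and Woodford \cite{sw04} considered fully coupled
discrete time LQG models and observed, working with linear equilibria, that the
filter depends on the policy. Hauk, Lanteri and Marcet \cite{hlm21} derived first
order conditions for policy problems with endogenous signals. We know of no earlier
result which decides, for general linear FBS$\Delta$Ss, whether the restriction to
affine controls is harmless.

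Let $T\geq3$, and let $W=(B,V)$ have independent standard Gaussian increments
$\Delta W_t=W_{t+1}-W_t$ in $\R^{d_1}\times\R^{d_2}$. We consider the following
problem.

The controlled system, with $X_t\in\R^m$ and $Y_t\in\R^n$, is
\begin{equation}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b_x(t)X_t+b_y(t)Y_t+b_u(t)u_t+\sigma(t)\Delta B_t,\\
\Delta Y_t&=&-f_x(t+1)X_{t+1}-f_y(t+1)Y_{t+1}-f_u(t+1)u_{t+1}\\
&&+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&0,\qquad Y_T=0,
\end{array}
\right.\label{state}
\end{equation}
where $N$ is a martingale strongly orthogonal to $W$. The observation is
\begin{equation}
O_{t+1}=g_x(t)X_t+g_y(t)Y_t+g_u(t)u_t+\gamma(t)\Delta B_t+\Delta V_t,
\qquad 0\leq t\leq T-1,\label{obs}
\end{equation}
and the cost functional is
\begin{equation}
J(u)=\E\sum_{t=0}^{T}l(t,X_t,Y_t,u_t),\label{cost}
\end{equation}
with $l$ convex and quadratic. All coefficients in (\ref{state})-(\ref{obs}) are
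deterministic matrices. We take $f_u(T)=0$, so that the terminal decision $u_T$
enters only the cost; its dimension may differ from that of the other controls. The
control $u_t$ must be a function of $O_1,\ldots,O_t$. The system is partially
coupled if $b_y=0$.

The backward equation makes the observation depend on the forecasts
$\E[u_s|\cF_r]$, $r<s$, where $\cF$ is the filtration of $W$. Let $K_{t,r,s}$ be the
coefficient of this forecast in $O_t$; it is given explicitly in (\ref{K}). For
$r\geq1$ we call $K_{t,r,s}$ an \emph{announcement matrix}. Suppose that the Riccati
recursion of (\ref{state}) is solvable (Assumption \ref{a1}) and that the sensor
sees part of the state noise at each date (Assumption \ref{a2}). Our main result,
Theorem \ref{main}, is the following dichotomy.

\begin{itemize}
\item If all announcement matrices vanish, then the information does not depend on
the control. For every cost the optimal control is affine and is characterized by
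the conditional maximum principle.

\item Otherwise the conditional maximum principle is, for a suitable cost, neither
necessary nor sufficient. If $\dim u_T\geq2$, then for every $\varepsilon>0$ there
is a cost for which every affine control pays at least $1$, while a nonlinear output
feedback with a unique closed loop solution pays at most $\varepsilon$.
\end{itemize}

In the second alternative the system and the sensor are fixed, and only the cost is
chosen. Thus weak coupling does not restore the principle for all costs, and neither
does monotonicity. A partially coupled system whose sensor does not involve $Y$
belongs to the first alternative, whereas almost every system
(\ref{state})-(\ref{obs}) belongs to the second (Corollary \ref{cor}). So the two
types of systems in \cite{jl18}, which obey the same maximum principle under full
information, behave quite differently under partial observation. For a fixed cost
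there is still a positive result. If the announcement matrices are below an explicit
threshold depending on that cost, the optimal control is exactly affine and
satisfies a corrected maximum principle (Theorem \ref{weak}).

The reason for the dichotomy is that $\E[u_s|\cF_r]$ is determined by the law which
the controller chooses, but is evaluated with information which the controller does
not have. It therefore acts like a second and better informed decision maker. As in
\cite{wi68}, \cite{ms99}, we make its signal concentrate near a lattice. Unlike in
those papers, the signal cannot be chosen freely. It is a Gaussian average of the
control law, it may enter the very observation on which the law acts, and its own
earlier forecasts enter as well. We deal with this by two constructions. One is a
small trigonometric perturbation of a linear law close to resonance, and the other
is a rapid modulation which the earlier forecasts average out. The positive result
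combines the adjoint equation of \cite{jl18} with the entropy bound for adapted
shifts that underlies the Gaussian transport inequality of Talagrand \cite{t96}.

Section 2 formulates the problem and computes the announcement matrices. Section 3
proves the corrected maximum principle and the optimality of affine controls for
weak announcement effects. Section 4 proves the dichotomy.

\section{Preliminaries and model formulation}

Let $\cF_t$ be generated by $\Delta W_0,\ldots,\Delta W_{t-1}$, and write
$\E_t=\E[\,\cdot\,|\cF_t]$. All $\sigma$-algebras are completed, and
$(\cdot)^{\ast}$ denotes the transpose or the adjoint. For a random vector,
$\|\cdot\|$ is the $L^2$ norm. For a process we put $\|u\|^2=\sum_t\E|u_t|^2$ and
write $(u,v)$ for the inner product. For a matrix or an operator, $\|\cdot\|$ is the
operator norm. Denote by $\cU$ the Hilbert space of all $\cF$-adapted square
integrable $u=(u_0,\ldots,u_T)$.

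Let $\mathbb{G}$ be the finite dimensional space of affine functions of
$\Delta W_0,\ldots,\Delta W_{T-1}$. We call a vector or a process \emph{Gaussian} if
its components belong to $\mathbb{G}$. The orthogonal projection $\cP$ onto
$\mathbb{G}$ commutes with each $\E_t$, because $\E_t\mathbb{G}\subset\mathbb{G}$.

\begin{assumption}
\label{a1}Starting from $P_T=f_x(T)$, the recursion
\begin{align*}
\Lambda_t&=(I-P_{t+1}b_y(t))^{-1},\qquad \Pi_t=\Lambda_tP_{t+1}(I+b_x(t)),\\
P_t&=f_x(t)+(I+f_y(t))\Pi_t
\end{align*}
is well defined for $t=T-1,\ldots,0$.
\end{assumption}

Here and below the coefficients of $f$ at time $0$ and those of $b$ at time $T$ are
zero. Conditions of this type are the usual solvability conditions for linear
forward-backward difference equations; see \cite{jl19}, \cite{xzx18}.

\begin{remark}
\label{mono}Assumption \ref{a1} is trivial if $b_y=0$. It also holds under the
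$(x,y)$-part of the monotone condition of \cite{jl18}. By this we mean that $m=n$
and, for some $\alpha>0$, all $x,y$ and $1\leq t\leq T-1$,
\begin{equation}
\begin{array}{c}
\ip{b_x(t)x+b_y(t)y}{y}-\ip{f_x(t)x+f_y(t)y}{x}\leq-\alpha(|x|^2+|y|^2),\\[2pt]
\ip{f_x(T)x}{x}\geq\alpha|x|^2,\qquad\ip{b_y(0)y}{y}\leq-\alpha|y|^2.
\end{array}\label{monotone}
\end{equation}
Indeed, suppose that $\ip{P_{t+1}x}{x}\geq0$ for all $x$. If $y=P_{t+1}b_y(t)y$,
then $\ip{y}{b_y(t)y}\geq0$, so $y=0$ and $\Lambda_t$ exists. For $t\geq1$ put
$y=\Pi_tx$ and $x'=x+b_x(t)x+b_y(t)y$. Then $y=P_{t+1}x'$, and (\ref{monotone})
gives $\ip{P_tx}{x}\geq\ip{y}{x'}\geq0$. This closes the induction.
\end{remark}

Set
\[
\begin{array}{ll}
\Xi_t=(I+f_y(t))\Lambda_t,&\Theta_t=f_u(t)+\Xi_tP_{t+1}b_u(t),\\[2pt]
\Phi_t=I+b_x(t)+b_y(t)\Pi_t,\qquad&C_t=g_x(t)+g_y(t)\Pi_t.
\end{array}
\]
For $0\leq r<s\leq T-1$ let $L_{r,s}=\Lambda_r\Xi_{r+1}\cdots\Xi_{s-1}\Theta_s$ and
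\begin{equation}
K_{r+1,r,s}=g_y(r)L_{r,s},\qquad
K_{t+1,r,s}=C_t\Phi_{t-1}\cdots\Phi_{r+1}b_y(r)L_{r,s}\quad(r<t<T),\label{K}
\end{equation}
where an empty product is the identity. Let $X^0$, $O^0$ correspond to $u=0$, that
is,
\[
X^0_{t+1}=\Phi_tX^0_t+\sigma(t)\Delta B_t,\qquad
O^0_{t+1}=C_tX^0_t+\gamma(t)\Delta B_t+\Delta V_t.
\]

\begin{lemma}
\label{rep}Under Assumption \ref{a1}, the system (\ref{state}) has a unique square
integrable adapted solution with $N_0=0$ for every $u\in\cU$. Each of $X_t$, $Y_t$
is the sum of a fixed Gaussian vector and a linear combination of the $\E_ru_s$.
Moreover,
\begin{equation}
O_t=O_t^0+\sum_{r=0}^{t-1}\sum_{s=r+1}^{T-1}K_{t,r,s}\E_ru_s
+\left(\text{a linear function of }u_0,\ldots,u_{t-1}\right).\label{Orep}
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat Y_t=Y_t+f_x(t)X_t+f_y(t)Y_t+f_u(t)u_t$. The backward equation says
that $Y_t=\E_t\widehat Y_{t+1}$, and $(Z,N)$ is then given by the
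Galtchouk-Kunita-Watanabe decomposition. We have $\widehat Y_T=P_TX_T+\rho_T$ with
$\rho_T=0$. If $\widehat Y_{t+1}=P_{t+1}X_{t+1}+\rho_{t+1}$, then, given the forward
equation, $Y_t=\E_t\widehat Y_{t+1}$ is equivalent to
\[
Y_t=\Pi_tX_t+\Lambda_t\left(P_{t+1}b_u(t)u_t+\E_t\rho_{t+1}\right).
\]
This gives $\widehat Y_t=P_tX_t+\rho_t$ with
$\rho_t=\Theta_tu_t+\Xi_t\E_t\rho_{t+1}$. Hence the backward equation is equivalent
to
\[
Y_r=\Pi_rX_r+\Lambda_rP_{r+1}b_u(r)u_r+\sum_{s=r+1}^{T-1}L_{r,s}\E_ru_s,
\qquad0\leq r\leq T-1.
\]
Substitution turns the forward equation into an explicit recursion with transition
matrices $\Phi_r$. Inserting its solution into (\ref{obs}) gives (\ref{Orep}).
\end{proof}

\medskip
The next assumption is used only in Section 4. When $g_y=0$ it reads
$g_x(r)\sigma(r-1)\neq0$.

\begin{assumption}
\label{a2}$C_r\sigma(r-1)\neq0$ for $1\leq r\leq T-2$.
\end{assumption}

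By a \emph{cost} we always mean (\ref{cost}) with
\[
l(t,x,y,u)=\left|M_t^1x+M_t^2y+M_t^3u-\zeta'_t\right|^2
+\ip{R_t(u-\zeta_t)}{u-\zeta_t},
\]
where the matrices are deterministic, $R_t$ is symmetric and positive definite, and
the targets $\zeta$, $\zeta'$ are adapted Gaussian processes. By Lemma \ref{rep},
$J(u)$ is the squared norm of an affine function of $u\in\cU$. Its quadratic part
$J_2$ satisfies
\begin{equation}
\underline c\,\|\delta\|^2\leq J_2(\delta)\leq\overline c\,\|\delta\|^2,
\qquad\delta\in\cU,\label{cc}
\end{equation}
for some constants $0<\underline c\leq\overline c$.

\begin{definition}
For $u\in\cU$ let $\cG_t^u=\sigma(O_1,\ldots,O_t)$, with $\cG_0^u$ trivial. We call
$u$ \emph{admissible} if each $u_t$ is $\cG_t^u$-measurable, and \emph{affine} if
each $u_t$ is an affine function of $O_1,\ldots,O_t$. The infima of $J$ over these
two classes are $\Jopt$ and $\Jaff$. An output feedback $u_t=F_t(O_1,\ldots,O_t)$,
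with $F_t$ Borel, is \emph{well posed} if exactly one $u\in\cU$ satisfies these
equations.
\end{definition}

A feedback for a forward-backward system may have several closed loop solutions. Our
lower bounds hold for all of them, and the nonlinear feedbacks that we construct are
well posed. So none of the gains below comes from selecting a favorable solution.

Define the announcement operator $\cA$ and the reduced observation $\tO^u$ by
\[
(\cA u)_t=\sum_{r=1}^{t-1}\sum_{s=r+1}^{T-1}K_{t,r,s}\E_ru_s,
\qquad\tO^u=O^0+\cA u.
\]
Note that $(\cA u)_t$ is $\cF_{t-1}$-measurable and does not depend on $u_T$.

\begin{lemma}
\label{red}Under Assumption \ref{a1}, the following hold.

(i) A process $u\in\cU$ is admissible if and only if each $u_t$ is measurable with
respect to $\sigma(\tO^u_1,\ldots,\tO^u_t)$, and then this $\sigma$-algebra is
$\cG_t^u$. It is affine if and only if $u=c+\Gamma\tO^u$, where $c$ is deterministic
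and $(\Gamma\tO^u)_j=\sum_{t\leq j}\Gamma_{j,t}\tO^u_t$ with deterministic matrices
$\Gamma_{j,t}$.

(ii) If $u\in\cU$ is Gaussian, so is $\tO^u$. The matrix $\cT$ of its coefficients
with respect to $(\Delta V_0,\ldots,\Delta V_{T-1})$ is block lower triangular with
identity diagonal, and $\|\cT-I\|\leq\|\cA u\|$. The orthogonal projection onto the
span of $1$ and the components of $\tO_1^u,\ldots,\tO_t^u$ depends continuously on
the Gaussian process $u$.

(iii) The infimum $\Jaff$ is attained by a Gaussian affine control.
\end{lemma}

\begin{proof}
(i) The terms with $r=0$ in (\ref{Orep}) are deterministic. Hence $O_t-\tO_t^u$ is
an affine function of $u_0,\ldots,u_{t-1}$, and both claims follow by induction on
$t$.

(ii) The vector $O_t^0-\Delta V_{t-1}$ depends only on $B$, and $(\cA u)_t$ is
$\cF_{t-1}$-measurable. This gives the form of $\cT$. The Hilbert-Schmidt norm of
the coefficient matrix of a Gaussian vector is at most its $L^2$ norm, which gives
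the bound. Since $\cT$ is invertible, $1$ and the components of $\tO^u$ are linearly
independent. The continuity follows.

(iii) By Lemma \ref{rep}, the state and the observation of $\cP u$ are the images
under $\cP$ of those of $u$. So $J(\cP u)\leq J(u)$, and $\cP u$ is affine whenever
$u$ is. By (i) and (ii), the Gaussian affine controls form a closed subset of a
finite dimensional space. This set contains $0$, and $J$ is continuous and coercive.
\end{proof}

\section{Maximum principle for systems with weak announcement effects}

For $u\in\cU$, let $l_x(t)$, $l_y(t)$, $l_u(t)$ be the derivatives of $l$ along the
corresponding trajectory. In our setting the adjoint equation of \cite{jl18} is
\begin{equation}
\left\{
\begin{array}{rcl}
\Delta p_t&=&-b_x^{\ast}(t+1)p_{t+1}+f_x^{\ast}(t+1)k_{t+1}+l_x(t+1)
+q_t\Delta W_t+\Delta Q_t,\\
\Delta k_t&=&f_y^{\ast}(t)k_t-b_y^{\ast}(t)p_t+l_y(t),\\
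p_T&=&0,\qquad k_0=0,
\end{array}
\right.\label{adj}
\end{equation}
where $Q$ is a martingale strongly orthogonal to $W$. It is solved as in Lemma
\ref{rep}. Backward induction shows that $p_t+P_{t+1}^{\ast}k_{t+1}$ is a linear
combination of $\E_tl_x(j)$ and $\E_tl_y(j)$, $j>t$, and the matrix to be inverted
at step $t$ is $(I-P_{t+1}b_y(t))^{\ast}$. So $(p,k)$ exists, is unique, and is
Gaussian if $u$ is. The gradient of the Hamiltonian is
\[
H_u(t)=b_u^{\ast}(t)p_t-f_u^{\ast}(t)k_t-l_u(t).
\]
By the \emph{conditional maximum principle} we mean the condition
\begin{equation}
\E\left[H_u(t)\,|\,\cG_t^u\right]=0,\qquad 0\leq t\leq T.\label{cmp}
\end{equation}

\begin{lemma}
\label{expand}Under Assumption \ref{a1}, for all $u,\delta\in\cU$,
\[
J(u+\delta)=J(u)-(H_u,\delta)+J_2(\delta).
\]
\end{lemma}

\begin{proof}
Let $(X',Y')$ be the change of $(X,Y)$ caused by $\delta$. We use the product rules
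of \cite{jl18},
\begin{align*}
\Delta\ip{X'_t}{p_t}&=\ip{X'_{t+1}}{\Delta p_t}+\ip{\Delta X'_t}{p_t},\\
\Delta\ip{Y'_t}{k_t}&=\ip{\Delta Y'_t}{k_{t+1}}+\ip{Y'_t}{\Delta k_t}.
\end{align*}
Since $X'_{t+1}$ and $k_{t+1}$ are $\cF_t$-measurable, the martingale terms have
mean zero. Add the two identities, sum over $t$, and use that $X'_0$, $k_0$, $Y'_T$
and $p_T$ vanish. The terms containing $b_x,b_y,f_x,f_y$ cancel, and we are left
with
\[
\E\sum_{t=0}^T\left[\ip{l_x(t)}{X'_t}+\ip{l_y(t)}{Y'_t}
+\ip{b_u^{\ast}(t)p_t-f_u^{\ast}(t)k_t}{\delta_t}\right]=0.
\]
Thus the linear part of $J(u+\delta)-J(u)$ is $-(H_u,\delta)$.
\end{proof}

\medskip
When $\cA\neq0$ the admissible controls need not form a convex set, so first order
conditions alone do not give optimality. The next lemma supplies what is missing. It
shows that the information gained by changing the control, in an arbitrary nonlinear
way, is at most linear in the size of the change.

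\begin{lemma}
\label{info}Suppose that Assumption \ref{a1} holds. Let $\bar u$ be a Gaussian affine
control, with matrix $\cT$ as in Lemma \ref{red}. Let $\lambda\in\cU$ be Gaussian
with $\E[\lambda_t|\cG_t^{\bar u}]=0$ for all $t$. Then, for every admissible $u$
and every $\cG^u$-adapted $v\in\cU$,
\[
|(\lambda,v)|\leq2\,\|\lambda\|\,\|\cT^{-1}\cA(u-\bar u)\|\,\|v\|.
\]
\end{lemma}

\begin{proof}
Put $(h_0,\ldots,h_{T-1})=\cT^{-1}\cA(u-\bar u)$. Since $\cT$ is lower triangular,
$h_j$ is $\cF_j$-measurable. Let $\mathbf w=(\Delta B_j,\Delta V_j)_{j<T}$ and
$\mathbf w'=(\Delta B_j,\Delta V_j+h_j)_{j<T}$. Regard Gaussian variables as affine
functions of $\mathbf w$. Then
\[
\tO^u=\tO^{\bar u}(\mathbf w)+\cT h=\tO^{\bar u}(\mathbf w').
\]
The map $\mathbf w\mapsto\mathbf w'$ is a triangular shift, so it preserves Lebesgue
measure by Fubini's theorem. Let $\mathfrak n$ be the standard Gaussian density. For
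every Borel function $F$ we get
\[
\E\left[e^{F(\mathbf w')}\mathfrak n(\mathbf w')/\mathfrak n(\mathbf w)\right]
=\E e^{F(\mathbf w)}.
\]
Also $\log(\mathfrak n(\mathbf w')/\mathfrak n(\mathbf w))
=-\sum_j(\ip{h_j}{\Delta V_j}+|h_j|^2/2)$ has mean $-\|h\|^2/2$. By Jensen's
inequality,
\begin{equation}
\E F(\mathbf w')\leq\tfrac12\|h\|^2
\quad\text{if }\E e^{F(\mathbf w)}=1\text{ and }F(\mathbf w')\in L^1.\label{entropy}
\end{equation}

Fix $t$. By Lemma \ref{red}, $v_t=\upsilon(\mathbf w')$, where $\upsilon$ is a Borel
function of $\tO^{\bar u}_1,\ldots,\tO^{\bar u}_t$. The Gaussian vector
$\lambda_t(\mathbf w)$ is centered and independent of $\upsilon(\mathbf w)$. Let
$\Sigma$ be its covariance, so that $\|\Sigma\|\leq\|\lambda_t\|^2$. For $x\in\R$
the function $F=x\ip{\lambda_t}{\upsilon}-\frac{x^2}{2}\ip{\Sigma\upsilon}{\upsilon}$
satisfies the conditions in (\ref{entropy}). Hence
\[
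x\,\E\ip{\lambda_t(\mathbf w')}{v_t}
\leq\tfrac12\|h\|^2+\tfrac{x^2}{2}\|\lambda_t\|^2\|v_t\|^2.
\]
Optimizing in $x$ gives
$|\E\ip{\lambda_t(\mathbf w')}{v_t}|\leq\|\lambda_t\|\|h\|\|v_t\|$. In addition,
$|\lambda_t(\mathbf w')-\lambda_t(\mathbf w)|\leq\|\lambda_t\|\,|h|$ pointwise.
Therefore $|\E\ip{\lambda_t}{v_t}|\leq2\|\lambda_t\|\|h\|\|v_t\|$. Summing over $t$
and using the Cauchy-Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}
\label{weak}Suppose that Assumption \ref{a1} holds and that the cost satisfies
\begin{equation}
24\,\|\cA\|\,\sqrt{\overline c\,J(0)}<\underline c.\label{small}
\end{equation}
Then there is a unique optimal control $\bar u$ among all admissible controls. It is
Gaussian and affine, say $\bar u=c+\Gamma\tO^{\bar u}$. Moreover, there is a
Gaussian $\lambda\in\cU$ such that, for $0\leq s\leq T$,
\begin{equation}
\lambda_s=H_u(s)+\sum_{r=1}^{s-1}\sum_{t=r+1}^{T}\sum_{j=t}^{T}
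K_{t,r,s}^{\ast}\Gamma_{j,t}^{\ast}\E_r\lambda_j,
\qquad\E[\lambda_s|\cG_s^{\bar u}]=0,\label{mp}
\end{equation}
where $K_{t,r,T}=0$. Conversely, a Gaussian affine control with cost at most $J(0)$
for which such a $\lambda$ exists is optimal.
\end{theorem}

\begin{proof}
Let $\bar u=c+\Gamma\tO^{\bar u}$ be any Gaussian affine control with
$J(\bar u)\leq J(0)$. Since $J$ is the squared norm of an affine map, we have
$J_2(\bar u)\leq4J(0)$. By (\ref{cc}) and (\ref{small}),
$\|\cA\|\|\bar u\|\leq1/4$. Lemma \ref{red} then gives $\|\cT^{-1}\|\leq2$. The
matrix $\Gamma\cT$ is the coefficient matrix of $\bar u$ with respect to the
increments of $V$, so $\|\Gamma\|\leq2\|\bar u\|$ and $\|\Gamma\cA\|\leq1/2$.

The first equation in (\ref{mp}) says that
\begin{equation}
(H_u,\delta)=(\lambda,\delta-\Gamma\cA\delta),\qquad\delta\in\cU.\label{mpweak}
\end{equation}
It therefore has a unique solution $\lambda$, and $\|\lambda\|\leq2\|H_u\|$. This
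solution is Gaussian, since $\cP$ commutes with $\Gamma\cA$. Lemma \ref{expand} with
$\delta=H_u/(2\overline c)$, together with $J\geq0$, gives
$\|H_u\|^2\leq4\overline cJ(0)$. Hence $\|\lambda\|\leq4\sqrt{\overline cJ(0)}$.

Suppose that $\lambda$ also satisfies the second equation in (\ref{mp}). For an
admissible $u$ put $\delta=u-\bar u$ and
\[
v=u-c-\Gamma\tO^u=\delta-\Gamma\cA\delta.
\]
Then $v$ is $\cG^u$-adapted and $\|v\|\leq\frac32\|\delta\|$. By Lemmas \ref{expand}
and \ref{info},
\[
J(u)-J(\bar u)=J_2(\delta)-(\lambda,v)
\geq\left(\underline c-24\|\cA\|\sqrt{\overline cJ(0)}\right)\|\delta\|^2.
\]
So $\bar u$ is the unique optimal control.

It remains to find such a $\bar u$. Take a Gaussian affine control which attains
$\Jaff$. Let $c'$, $\Gamma'$ be of the same form as $c$, $\Gamma$. For small real
$\varepsilon$,
\[
u^{\varepsilon}=\left(I-(\Gamma+\varepsilon\Gamma')\cA\right)^{-1}
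\left(c+\varepsilon c'+(\Gamma+\varepsilon\Gamma')O^0\right)
\]
is an affine control. Its derivative at $\varepsilon=0$ is
$\delta=(I-\Gamma\cA)^{-1}(c'+\Gamma'\tO^{\bar u})$. Hence
$0=(H_u,\delta)=(\lambda,c'+\Gamma'\tO^{\bar u})$. Thus $\lambda_s$ is centered and
uncorrelated with $\tO_1^{\bar u},\ldots,\tO_s^{\bar u}$. All these variables are
jointly Gaussian, so $\E[\lambda_s|\cG_s^{\bar u}]=0$.
\end{proof}

\begin{remark}
If $\cA=0$, then (\ref{small}) holds for every cost and (\ref{mp}) reduces to
(\ref{cmp}). In general, the triple sum in (\ref{mp}) is the marginal value of the
information which the forecasts of $u_s$ put into the observations.
\end{remark}

\section{Separation principle for the fully coupled system}

In this section Assumptions \ref{a1} and \ref{a2} are in force. Up to Theorem
\ref{main} we suppose that some announcement matrix is nonzero.

Fix $s\leq T-1$ and a unit vector $e$ such that $K_{t,r,s}e\neq0$ for some
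$1\leq r<s$ and some $t>r$. Take the \emph{largest} such $r$, and put
$\kappa_t=K_{t,r,s}e$ for $t>r$ and $\kappa_t=0$ for $t\leq r$. We call $u\in\cU$
\emph{simple} if $u_s=ew$ for a scalar $w$ and $u_t=0$ for all other $t<T$. For a
simple $u$, put $S=\E_rw$. By the choice of $r$,
\begin{equation}
\tO^u_t=O_t^0+\kappa_tS+\sum_{1\leq j<\min(r,t)}K_{t,j,s}e\,\E_jS.\label{simple}
\end{equation}

By Assumption \ref{a2} we can choose $a\in\R^{d_2}$ with
$a^{\ast}C_r\sigma(r-1)\neq0$. Put $\kappa=\ip{a}{\kappa_{r+1}}$. If
$\kappa_{r+1}\neq0$, we choose $a$ so that also $\kappa\neq0$. Set
\[
\mu=\ip{a}{C_rX_r^0},\qquad\nu=\ip{a}{\gamma(r)\Delta B_r+\Delta V_r},\qquad
\cK=\sum_{j=0}^{r-1}\ip{a}{K_{r+1,j,s}e}\E_j.
\]
The variable $\mu-\E_{r-1}\mu$ is a linear function of $\Delta B_{r-1}$ with
standard deviation $\tau>0$, and $\nu$ is independent of $\cF_r$. The operator $\cK$
is a linear combination of commuting orthogonal projections, so it is self-adjoint
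with finite spectrum. Since $r+1\leq s$, formula (\ref{Orep}) gives, for simple $u$,
\begin{equation}
z:=\ip{a}{O_{r+1}}=y+\kappa S+\nu,\qquad\text{where }y:=\mu+\cK S.\label{z}
\end{equation}

We now define a date $t_{\ast}>r$, a vector $a_{\ast}$ with
$\ip{a_{\ast}}{\kappa_{t_{\ast}}}=1$, and two Gaussian targets $\xi$, $\theta$.

\emph{Case 1: $\kappa_{r+1}\neq0$.} Let $t_{\ast}=r+1$, $a_{\ast}=a/\kappa$ and
$\theta=\nu/\kappa$. Let $\xi$ be the orthogonal projection of $\mu$ onto $\ker\cK$.
This projection is a polynomial in $\cK$ with constant term $1$.

\emph{Case 2: $\kappa_{r+1}=0$.} Choose any $t_{\ast}$ and $a_{\ast}$ with
$\ip{a_{\ast}}{\kappa_{t_{\ast}}}=1$. Let $\theta=\ip{a_{\ast}}{O^0_{t_{\ast}}}$ and
$\xi=\mu$.

In both cases $\xi-\mu$ is Gaussian and $\cF_{r-1}$-measurable, and
$\theta-\ip{a_{\ast}}{\Delta V_{t_{\ast}-1}}$ depends only on $B$. We first show that
a simple Gaussian control cannot reveal both targets. A weak signal leaves $\xi$
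hidden, and a strong signal hides $\theta$.

For Gaussian $u\in\cU$, let $\mathcal E(u)$ be the sum of the squared $L^2$ distances
of $\xi$ and of $\theta$ from the span of $1$ and the components of $\tO^u$.

\begin{lemma}
\label{gauss}There is $c_0>0$ such that $\mathcal E(u)\geq c_0$ for every simple
Gaussian $u\in\cU$.
\end{lemma}

\begin{proof}
Let $\mathbb K\subset\mathbb G$ be spanned by $1$ and the components of
\[
\Delta W_j\ \ (j\leq r-2),\qquad\gamma(r-1)\Delta B_{r-1}+\Delta V_{r-1},\qquad
\Delta B_j\ \ (j\geq r).
\]
Its orthogonal complement in $\mathbb G$ is the orthogonal sum of a space $\mathbb H$
of linear functions of $\Delta W_{r-1}$ and the span of the components of
$\mathbf V=(\Delta V_j)_{j\geq r}$. Denote the projection onto this complement by a
prime. We have $\xi'=\mu'\in\mathbb H$. Moreover $\mu'\neq0$, because no nonzero
linear function of $\Delta B_{r-1}$ alone belongs to $\mathbb K$.

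By (\ref{simple}), $(\tO_t^u)'=0$ for $t\leq r$. Stacking the dates $t>r$, we can
write
\[
(\tO^u)'=\mathbf c+\boldsymbol\kappa S'+\mathbf V,\qquad
\theta'=\ip{\mathbf a}{\mathbf V}+\theta_0.
\]
Here $S'$, $\theta_0$ and the components of $\mathbf c$ lie in $\mathbb H$, only $S'$
depends on $u$, and the deterministic vectors $\mathbf a$, $\boldsymbol\kappa$
satisfy $\ip{\mathbf a}{\boldsymbol\kappa}=1$. A projection does not increase
distances, so $\mathcal E(u)\geq\mathcal E_1+\mathcal E_2$, where
\begin{align*}
\mathcal E_1&=\min_{\mathbf x}\left\{|\mathbf x|^2
+\|\mu'-\ip{\mathbf x}{\mathbf c}-\ip{\mathbf x}{\boldsymbol\kappa}S'\|^2\right\},\\
\mathcal E_2&=\min_{\mathbf x}\left\{|\mathbf x-\mathbf a|^2
+\|\theta_0-\ip{\mathbf x}{\mathbf c}-\ip{\mathbf x}{\boldsymbol\kappa}S'\|^2\right\}.
\end{align*}
The triangle and Cauchy-Schwarz inequalities give
\[
\mathcal E_1\geq\frac{\|\mu'\|^2}{1+(\|\mathbf c\|+|\boldsymbol\kappa|\,\|S'\|)^2}.
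\]
Let $\rho=1/(2|\boldsymbol\kappa|)$. If $|\mathbf x-\mathbf a|\leq\rho$, then
$\ip{\mathbf x}{\boldsymbol\kappa}\geq1/2$, and the $L^2$ norm in $\mathcal E_2$ is
at least $\|S'\|/2-\|\theta_0\|-(|\mathbf a|+\rho)\|\mathbf c\|$. Hence
$\mathcal E_2\geq\rho^2$ as soon as $\|S'\|$ exceeds a fixed constant. Below that
constant, $\mathcal E_1$ is bounded away from zero.
\end{proof}

\medskip
Next we solve the closed loop equation for simple controls of the form $w=\psi(z)$.

\begin{lemma}
\label{loop}Let $\psi:\R\rightarrow\R$ be continuous with at most linear growth, and
let $\Psi(x)=\E\psi(x+\nu)$. Suppose that for every $x\in\R$ the equation
$x'=\Psi(x+\kappa x')$ has the unique solution $x'=Ax+\varphi(x)$, where $A\in\R$ and
$\varphi$ is bounded and continuous. Put
$\bar\varphi(x)=\E\varphi(x+\mu-\E_{r-1}\mu)$. Suppose also that $I-A\cK$ is
invertible and
\begin{equation}
\|(I-A\cK)^{-1}\cK\|\,\sup|\bar\varphi'|<1.\label{contr}
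\end{equation}
Then exactly one $w\in L^2(\cF_s)$ satisfies $w=\psi(z)$, with $z$ given by
(\ref{z}). For this solution, $S=Ay+\varphi(y)$. Conditionally on $\cF_{r-1}$, the
variable $y$ is normal with variance $\tau^2$.
\end{lemma}

\begin{proof}
Let $w$ be a solution. Taking $\E_r$ in $w=\psi(y+\kappa S+\nu)$ gives
$S=\Psi(y+\kappa S)$, so $S=Ay+\varphi(y)$. Since $\cK S$ is
$\cF_{r-1}$-measurable,
\begin{equation}
y=\bar y+\mu-\E_{r-1}\mu,\qquad\text{with }\bar y=\E_{r-1}y.\label{ybar}
\end{equation}
This proves the last assertion, and it shows that
$\E_{r-1}S=A\bar y+\bar\varphi(\bar y)$. As $\cK=\cK\E_{r-1}$, the equation
$y=\mu+\cK S$ becomes
\[
\bar y=(I-A\cK)^{-1}\left(\E_{r-1}\mu+\cK\bar\varphi(\bar y)\right).
\]
By (\ref{contr}) this has a unique solution in $L^2(\cF_{r-1})$. It determines $y$,
$S$ and $w$. Conversely, start from this $\bar y$, define $y$ by (\ref{ybar}), and
put $S=Ay+\varphi(y)$ and $w=\psi(y+\kappa S+\nu)$. Then $w\in L^2(\cF_{r+1})$,
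$\E_rw=S$ and $y=\mu+\cK S$. So $w$ is a solution.
\end{proof}

\medskip
We need two elementary estimates. If $F\geq0$ is continuous and periodic with period
at most $\tau$, then, for $y$ as in Lemma \ref{loop},
\begin{equation}
\E F(y)\leq2\,\mathrm{mean}(F),\label{period}
\end{equation}
where the mean is taken over one period. To see this, condition on $\cF_{r-1}$ and
cut the line into periods starting at the mode of the normal density. The sum of the
maxima of the density over these intervals, multiplied by the period, is at most
$1+2/\sqrt{2\pi}<2$.

For $D>0$ let $\{x\}\in[-D/2,D/2)$ be the residue of $x$ modulo $D$. Then
\begin{equation}
|\{x+x'\}-x'|\leq5|\{x\}|+4|x'|1_{|x'|\geq D/4}.\label{round}
\end{equation}
Indeed, with $v=\{x\}+x'$ we have $\{x+x'\}=\{v\}$ and
\[
|\{v\}-v|\leq2|v|1_{|v|\geq D/2}\leq4|\{x\}|+4|x'|1_{|x'|\geq D/4}.
\]

\begin{lemma}
\label{nonlin}There are a function $\psi$ as in Lemma \ref{loop} and Borel functions
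$\widehat\xi$, $\widehat\theta$ of the resulting observations for which
$\|\widehat\xi-\xi\|+\|\widehat\theta-\theta\|$ is as small as we wish. The function
$\psi$ is the sum of a linear function and a trigonometric polynomial. In Case 1, we
can take $\widehat\xi$ to be a nonzero constant multiple of $w$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$.

\emph{Case 1.} Choose $D$ with $\|\nu1_{|\nu|\geq D/4}\|\leq\varepsilon$. Choose a
Fej\'er kernel $F\geq0$ of period $D$ and mean one such that the mean of
$\{x\}^2F(x)$ is at most $\varepsilon^2/2$. Then
\[
\chi(x)=\int_0^xF(v)\,dv=x+\sum_jc_j\sin(\omega_jx),
\]
where the sum is finite. This is an increasing homeomorphism of $\R$ with
$\chi(0)=0$ and $\chi(x+D)=\chi(x)+D$. In particular $|\chi^{-1}(x)-x|\leq D$. For
small $\eta>0$ define
\begin{equation}
\psi(x)=\frac1\kappa\Big[(1-\eta)x
-\eta\sum_jc_j\exp\left(\omega_j^2\|\nu\|^2/2\right)\sin(\omega_jx)\Big].\label{psi}
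\end{equation}
Then $\kappa\Psi(x)=x-\eta\chi(x)$. So $x'=\Psi(x+\kappa x')$ is equivalent to
$\eta\chi(x+\kappa x')=x$, and its unique solution is $Ax+\varphi(x)$ with
\[
A=\frac{1-\eta}{\eta\kappa},\qquad
\varphi(x)=\frac{\chi^{-1}(x/\eta)-x/\eta}{\kappa}.
\]
We have $|\varphi|\leq D/|\kappa|$. Differentiating the normal density gives
$|\bar\varphi'|\leq D/(|\kappa|\tau)$.

As $\eta\rightarrow0$ we have $|A|\rightarrow\infty$. Since $\cK$ is self-adjoint
with finite spectrum, $I-A\cK$ is then invertible, its inverse converges to the
projection onto $\ker\cK$, and $\|(I-A\cK)^{-1}\cK\|\leq2/|A|$. Thus Lemma
\ref{loop} applies for small $\eta$, and
\[
y=(I-A\cK)^{-1}\left(\mu+\cK\varphi(y)\right)\rightarrow\xi\quad\text{in }L^2.
\]
Furthermore, $z=\chi^{-1}(y/\eta)+\nu$. Hence $|\eta z-y|\leq\eta(D+|\nu|)$, and
(\ref{psi}) shows that $\widehat\xi=\eta\kappa w$ tends to $\xi$ in $L^2$.

The function $x\mapsto\{\chi^{-1}(x/\eta)\}^2$ has period $\eta D$. By a change of
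variables its mean equals that of $\{x\}^2F(x)$. For $\eta D\leq\tau$, the estimate
(\ref{period}) gives $\|\{\chi^{-1}(y/\eta)\}\|\leq\varepsilon$. By (\ref{round}),
$\|\{z\}-\nu\|\leq9\varepsilon$. So $\widehat\theta=\{z\}/\kappa$ satisfies
$\|\widehat\theta-\theta\|\leq9\varepsilon/|\kappa|$.

\emph{Case 2.} Now $\kappa=0$. We take $A=0$, so that $\varphi=\Psi$. Choose
$D\geq1$ and $x_{\ast}$ with $\|\theta1_{|\theta|\geq D/4}\|\leq\varepsilon$ and
$\|(\mu+x_{\ast})^-\|\leq\varepsilon$. The function
$\varphi_0(x)=D\lfloor(x+x_{\ast})^+/\varepsilon\rfloor$ is nonnegative, takes values
in $D\mathbb Z$, and satisfies
\begin{equation}
\|\varepsilon\varphi_0(\mu)/D-x_{\ast}-\mu\|\leq2\varepsilon.\label{quant}
\end{equation}
Trigonometric polynomials with arbitrary real frequencies are dense in $L^2$ of the
law of $\mu$. Choose a real one, $\varphi_1$, with
$\|\varphi_1(\mu)-\varphi_0(\mu)\|\leq\varepsilon$. Let $\varphi_2$ be a Fej\'er mean
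of $\mathrm{sign}(\sin x)$, of order so high that
\[
\sup|\varphi_1|^2\cdot\mathrm{mean}\left((1-|\varphi_2|)^2\right)\leq\varepsilon^2/2.
\]
For large $\omega$ put $\varphi(x)=\varphi_1(x)\varphi_2(\omega x)$. Since
$\varphi_2$ has mean zero, $\varphi$ is a finite sum of terms
$c\exp(i(\beta+j\omega)x)$, where $j\neq0$ and $c,\beta,j$ do not depend on $\omega$.

Multiplying each term by $\exp((\beta+j\omega)^2\|\nu\|^2/2)$ gives a real
trigonometric polynomial $\psi$ with $\Psi=\varphi$. Multiplying it instead by
$\exp(-(\beta+j\omega)^2\tau^2/2)$ gives $\bar\varphi$. Hence $\bar\varphi$ and
$\bar\varphi'$ tend to zero uniformly as $\omega\rightarrow\infty$. So Lemma
\ref{loop} applies for large $\omega$, and $\E_jS\rightarrow0$ in $L^{\infty}$ for
every $j<r$. In particular $y\rightarrow\mu$ in $L^{\infty}$. By (\ref{period}), for
large $\omega$,
\[
\big\||S|-\varphi_0(\mu)\big\|
\leq\sup|\varphi_1|\,\big\|1-|\varphi_2(\omega y)|\big\|
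+\|\varphi_1(y)-\varphi_1(\mu)\|+\varepsilon\leq3\varepsilon.
\]

The variable $z_{\ast}=\langle a_{\ast},\tO^u_{t_{\ast}}\rangle$ is a Borel function
of the observations by Lemma \ref{red}. By (\ref{simple}),
$z_{\ast}=\theta+S_{\ast}$, where $\|S_{\ast}-S\|\leq\varepsilon$ for large $\omega$.
Therefore $\||S_{\ast}|-\varphi_0(\mu)\|\leq4\varepsilon$, and consequently
$\|\{S_{\ast}\}\|\leq4\varepsilon$. Put
\[
\widehat\theta=\{z_{\ast}\},\qquad
\widehat\xi=\varepsilon|z_{\ast}-\widehat\theta|/D-x_{\ast}.
\]
Then (\ref{round}) gives $\|\widehat\theta-\theta\|\leq24\varepsilon$, and
(\ref{quant}) gives $\|\widehat\xi-\xi\|\leq2\varepsilon+28\varepsilon^2$.
\end{proof}

\begin{lemma}
\label{fail}Whatever the dimension of $u_T$, there is a cost with the following
properties. There is a unique optimal control, exactly one admissible control
satisfies (\ref{cmp}), and these two controls are different. Moreover, the optimal
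control is not $\cG^0$-adapted.
\end{lemma}

\begin{proof}
We use only the first coordinate of $u_T$; the other coordinates get the target zero.
Let $\delta\in\cU$ be simple, with $w=\mu+\nu=\langle a,O^0_{r+1}\rangle$ and
$\delta_T=0$. Put $\pi=\ip{a_{\ast}}{(\cA\delta)_{t_{\ast}}}$. By (\ref{simple}),
$\pi-\mu$ is a linear combination of the $\E_j\mu$, $j<r$. So $\pi$ is a nonzero
linear function of the increments of $B$. Every nonzero linear function of $O^0$
involves $V$. Hence $\pi^{\perp}=\pi-\E[\pi|\cG_T^0]$ is nonzero. Let
\[
J(u)=\sum_{t<T}\E|u_t|^2+\E|u_T-\zeta_T|^2,\qquad
\zeta_T=\rho\left(\ip{a_{\ast}}{O^0_{t_{\ast}}}+\pi^{\perp}\right),
\]
with $\rho>0$ so small that (\ref{small}) holds. By Theorem \ref{weak} there is a
unique optimal control.

This cost does not involve the state, so $p=k=0$. Hence the only admissible solution
of (\ref{cmp}) is
\[
\widehat u_t=0\quad(t<T),\qquad
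\widehat u_T=\E[\zeta_T|\cG^0_T]=\rho\ip{a_{\ast}}{O^0_{t_{\ast}}}.
\]
Suppose that $\widehat u$ is optimal. Then (\ref{mp}) holds for it, with
$\lambda_T=H_u(T)=2\rho\pi^{\perp}$. We have $H_u(s)=0$. Also $(\lambda,\delta)=0$,
because $\delta$ is $\cG^0$-adapted. Thus (\ref{mpweak}) gives
\[
0=(\lambda,\Gamma\cA\delta)=2\rho^2\E[\pi^{\perp}\pi]=2\rho^2\|\pi^{\perp}\|^2,
\]
a contradiction. Finally, $\widehat u$ minimizes $J$ over all $\cG^0$-adapted
processes, so the optimal control is not one of them.
\end{proof}

\medskip
We now drop the supposition made at the beginning of the section and state the
dichotomy.

\begin{theorem}
\label{main}Suppose that Assumptions \ref{a1} and \ref{a2} hold. Then the following
statements are equivalent.

\begin{enumerate}
\item[(a)] $K_{t,r,s}=0$ whenever $1\leq r<s\leq T-1$ and $r<t\leq T$.

\item[(b)] All admissible controls generate the same observation filtration.

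\item[(c)] For every cost, every optimal control satisfies (\ref{cmp}).

\item[(d)] For every cost, every admissible control satisfying (\ref{cmp}) is
optimal.
\end{enumerate}

\noindent They imply the next two statements, and are equivalent to each of them if
$\dim u_T\geq2$.

\begin{enumerate}
\item[(e)] For every cost, some affine control is optimal.

\item[(f)] There is a finite constant $C$ such that $\Jaff\leq C\Jopt$ for every
cost.
\end{enumerate}

\noindent More precisely, suppose that (a) fails and $\dim u_T\geq2$. Then for every
$\varepsilon>0$ there are a cost of the form
\begin{equation}
J(u)=\E\sum_{t=0}^T\ip{R_t(u_t-\zeta_t)}{u_t-\zeta_t}\label{track}
\end{equation}
with $\Jaff\geq1$, and a well-posed output feedback whose cost is at most
$\varepsilon$. If $K_{s,s-1,s}\neq0$ for some $2\leq s\leq T-1$, the same holds when
$\dim u_T=1$.
\end{theorem}

\begin{proof}
Suppose that (a) holds, so that $\cA=0$ and $\tO^u=O^0$. By Lemma \ref{red}, (b)
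holds and the admissible controls form the closed subspace of $\cG^0$-adapted
processes in $\cU$. Lemma \ref{expand} then gives (c) and (d). Theorem \ref{weak}
gives (e), and hence (f). This part does not use Assumption \ref{a2}.

Suppose that (a) fails. By Lemma \ref{fail}, (b), (c) and (d) fail. It remains to
prove the assertions about (\ref{track}), since they contradict (e) and (f).

Let $\dim u_T\geq2$. By Lemma \ref{nonlin}, choose $\psi$, $\widehat\xi$ and
$\widehat\theta$ with
$\|\widehat\xi-\xi\|^2+\|\widehat\theta-\theta\|^2\leq\varepsilon$, and let $w$ be
the closed loop solution. Consider the feedback
\[
u_s=e\,\psi(\ip{a}{O_{r+1}}),\qquad
u_T=(\widehat\xi,\widehat\theta,0,\ldots,0)^{\ast},\qquad u_t=0\text{ otherwise}.
\]
It is well posed by Lemma \ref{loop}, because $u_T$ does not affect the observations.
Put $\mathcal R(u)=\sum_{t<T}\|u_t\|^2-\|\ip{e}{u_s}\|^2$, which vanishes exactly
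when $u$ is simple. For $M>0$ let
\[
J^M(u)=M\mathcal R(u)+\frac{\varepsilon\,\|\ip{e}{u_s}\|^2}{1+\|w\|^2}
+\|u_T-(\xi,\theta,0,\ldots,0)^{\ast}\|^2.
\]
This is a cost of the form (\ref{track}) with positive definite weights. For every
$M$, our feedback has cost at most $2\varepsilon$.

We claim that $\Jaff^M\geq c_0/2$ for large $M$. If not, Lemma \ref{red} provides
Gaussian affine controls $u^M$, along a sequence $M\rightarrow\infty$, with
\[
\mathcal E(u^M)\leq J^M(u^M)<c_0/2.
\]
They are bounded in a finite dimensional space, and $\mathcal R(u^M)\rightarrow0$. A
subsequence therefore converges to a simple Gaussian $u$. By Lemma \ref{red} (ii),
$\mathcal E(u)\leq c_0/2$. This contradicts Lemma \ref{gauss} and proves the claim.
Since $c_0$ does not depend on $\varepsilon$, multiplying $J^M$ by $2/c_0$ gives the
assertion.

Finally, let $K_{s,s-1,s}\neq0$ and $\dim u_T=1$. Use this $s$, and choose $e$ with
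$K_{s,s-1,s}e\neq0$. Then $r=s-1$ and we are in Case 1, where
$\widehat\xi=\eta\kappa w$. Take $u_T=\widehat\theta$ in the feedback, and
\[
J^M(u)=M\mathcal R(u)+\|\eta\kappa\ip{e}{u_s}-\xi\|^2+\|u_T-\theta\|^2.
\]
Since $\xi$ is $\cF_r$-measurable, this is again of the form (\ref{track}). The
feedback has cost at most $\varepsilon$, and $J^M\geq\mathcal E$ on Gaussian affine
controls. The preceding compactness argument applies without change.
\end{proof}

\medskip
We finish by applying the criterion to the two types of systems considered in
\cite{jl18}.

\begin{corollary}
\label{cor}Let the dimension of $u_T$ be arbitrary.

(i) If the system is partially coupled and $g_y=0$, then (a)-(f) hold.

(ii) Suppose that the monotone condition (\ref{monotone}) holds, that
$O_t=GX_t+\Delta V_{t-1}$ with $G$ injective, and that
$(I+b_x(r))\sigma(r-1)\neq0$ for $1\leq r\leq T-2$. Then each of (a)-(f) is
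equivalent to $\Theta_2=\cdots=\Theta_{T-1}=0$.

(iii) For Lebesgue almost every choice of the coefficients in
(\ref{state})-(\ref{obs}), Assumptions \ref{a1} and \ref{a2} hold and all of (a)-(f)
fail.
\end{corollary}

\begin{proof}
(i) Assumption \ref{a1} holds, and all the matrices (\ref{K}) vanish.

(ii) Assumption \ref{a1} holds by Remark \ref{mono}. The sensor is of the form
(\ref{obs}) with $g_x=G(I+b_x)$, $g_y=Gb_y$, $g_u=Gb_u$ and $\gamma=G\sigma$. Hence
\[
C_r=G\Phi_r=G(I-b_y(r)P_{r+1})^{-1}(I+b_x(r)),
\]
and Assumption \ref{a2} holds. If $\Theta_s=0$ for all $2\leq s\leq T-1$, then (a)
holds. If $\Theta_s\neq0$ for one such $s$, then
$K_{s,s-1,s}=Gb_y(s-1)\Lambda_{s-1}\Theta_s\neq0$, because $b_y(s-1)$ is invertible
by (\ref{monotone}).

(iii) The determinants in Assumption \ref{a1} and the matrices $C_r\sigma(r-1)$ and
$K_{2,1,2}$ are rational functions of the coefficients. When $f_x=0$ they equal $1$,
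$g_x(r)\sigma(r-1)$ and $g_y(1)f_u(2)$, respectively. So none of them vanishes
identically, and they are all nonzero almost everywhere.
\end{proof}

\medskip
For example, consider the scalar monotone system
\[
\left\{
\begin{array}{rcl}
\Delta X_t&=&-Y_t+u_t+\Delta B_t,\\
\Delta Y_t&=&-X_{t+1}+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&0,\qquad Y_T=0,
\end{array}
\right.\qquad O_t=X_t+\Delta V_{t-1}.
\]
Here $P_t\geq1$ for $t\geq1$, and $\Theta_s=P_{s+1}/(1+P_{s+1})>0$. So, already for
$T=3$ and scalar decisions, the ratio $\Jaff/\Jopt$ is unbounded over the costs
(\ref{track}). The nonlinear feedback is $u_0=u_1=0$, $u_2=\psi(O_2)$ with $\psi$ as
in (\ref{psi}), and $u_3=\{O_2\}/\kappa$. If the term $-Y_t$ is deleted from the
forward equation, the optimal control for every cost (\ref{track}) is the linear
filter $u_t=\E[\zeta_t|\cG_t^0]$.

\begin{remark}
The costs in Theorem \ref{main} depend on $\varepsilon$, and by Theorem \ref{weak}
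they must violate (\ref{small}) when $\varepsilon<1$. We do not determine the exact
set of costs for which an affine control is optimal in a given system. Nor do we
treat coefficients which depend on $Z$, or multiplicative noise.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bt74}Bar-Shalom, Y., \& Tse, E. (1974). Dual effect, certainty equivalence,
and separation in stochastic control. IEEE Transactions on Automatic Control, 19(5),
494-500.

\bibitem{cz26}Chen, R., \& Zhang, Q. (2026). Fully coupled nonlinear
forward-backward stochastic difference equations: spectral contraction and
infinite-horizon maximum principle. arXiv:2609.11354.

\bibitem{hlm21}Hauk, E., Lanteri, A., \& Marcet, A. (2021). Optimal policy with
general signal extraction. Journal of Monetary Economics, 118, 54-86.

\bibitem{hc72}Ho, Y. C., \& Chu, K. C. (1972). Team decision theory and information
structures in optimal control problems, Part I. IEEE Transactions on Automatic
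Control, 17(1), 15-22.

\bibitem{hwx09}Huang, J., Wang, G., \& Xiong, J. (2009). A maximum principle for
partial information backward stochastic control problems with applications. SIAM
Journal on Control and Optimization, 48(4), 2106-2117.

\bibitem{jl18}Ji, S., \& Liu, H. (2018). Maximum principle for stochastic optimal
control problem of forward-backward stochastic difference systems. arXiv:1812.11283.

\bibitem{jl19}Ji, S., \& Liu, H. (2019). Solvability of one kind of forward-backward
stochastic difference equations. arXiv:1901.02143.

\bibitem{ll26}Lu, Y., \& Li, T. (2026). Linear optimality in the Witsenhausen's
counterexample. arXiv:2610.25853.

\bibitem{ms99}Mitter, S., \& Sahai, A. (1999). Information and control: Witsenhausen
revisited. In Learning, Control and Hybrid Systems (pp. 281-293). Springer, London.

\bibitem{nmm25}Niu, Z., Moon, J., \& Meng, Q. (2025). Fully coupled nonlinear
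FBS$\Delta$Es: maximum principle and LQ control insights. arXiv:2507.20075.

\bibitem{sc25}Sattar, Y., Choi, S., Jedra, Y., Fazel, M., \& Dean, S. (2025).
Sub-optimality of the separation principle for quadratic control from bilinear
observations. arXiv:2504.11555.

\bibitem{sw04}Svensson, L. E. O., \& Woodford, M. (2004). Indicator variables for
optimal policy under asymmetric information. Journal of Economic Dynamics and
Control, 28(4), 661-690.

\bibitem{t96}Talagrand, M. (1996). Transportation cost for Gaussian and other
product measures. Geometric and Functional Analysis, 6(3), 587-600.

\bibitem{ww09}Wang, G., \& Wu, Z. (2009). The maximum principles for stochastic
recursive optimal control problems under partial information. IEEE Transactions on
Automatic Control, 54(6), 1230-1242.

\bibitem{wwx15}Wang, G., Wu, Z., \& Xiong, J. (2015). A linear-quadratic optimal
control problem of forward-backward stochastic differential equations with partial
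information. IEEE Transactions on Automatic Control, 60(11), 2904-2916.

\bibitem{w09}Williams, N. (2009). On dynamic principal-agent problems in continuous
time. Working paper, University of Wisconsin, Madison.

\bibitem{wi68}Witsenhausen, H. S. (1968). A counterexample in stochastic optimum
control. SIAM Journal on Control, 6(1), 131-147.

\bibitem{wo68}Wonham, W. M. (1968). On the separation theorem of stochastic control.
SIAM Journal on Control, 6(2), 312-326.

\bibitem{xzx18}Xu, J., Zhang, H., \& Xie, L. (2018). General linear forward and
backward stochastic difference equations with applications. Automatica, 96, 40-50.

\end{thebibliography}
\end{document}
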